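# MetricTracking: Approximate Least-Squares Metric Nearness in $N^{1+o(1)}$ Amortized Time per Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metric Nearness Problem asks for the metric closest to a given $N\times N$ dissimilarity matrix. When the matrix changes over time, projection methods revisit $\Theta(N^3)$ triangle inequalities, while the tropical model of Cao et al. (2025) updates quickly but has no approximation guarantee. We obtain both fast updates and a guarantee, for the unweighted Frobenius objective and polynomially bounded non-negative integer entries. For every fixed $\varepsilon>0$, our algorithm maintains an explicit metric within a factor $1+\varepsilon$ of optimal under arbitrary changes of single entries. An update takes $N^{1+o(1)}$ expected amortized time and changes an amortized $N^{o(1)}$ output entries. Every triangle inequality holds exactly after every update. Under the Online Matrix-Vector conjecture, the exponent of the update time is optimal for approximation factors below $\sqrt3$. The results are asymptotic, and the dependence on $\varepsilon$ is exponential.

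## 1. Introduction

Clustering, nearest-neighbor search and recommendation all work from tables of pairwise distances. Many of their algorithms rely on the **triangle inequality** for correctness or speed. Measured distances often violate it. They also change, as measurements are repeated, errors are corrected and the underlying objects drift.

The Metric Nearness Problem (MNP) removes the violations by finding the closest metric to the data (Brickell et al., 2008). Its standard solvers are iterative projection methods designed for a fixed input (Brickell et al., 2008; Sonthalia & Gilbert, 2022; Li et al., 2023). Cao et al. (2025) identified real-time updating as a missing capability. Their MetricEmbedding model uses tropical inner products to stay metric while it is trained online. However, their representation theorem shows that it reaches only some metrics. It excludes, for example, four equally spaced points on a line, so its approximation ratio is unbounded.

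This leaves the underlying question open. Can a near-optimal metric be maintained when each update is allowed far less time than it takes to read the matrix?

Order $N$ is the natural target, since a changed entry lies in $N-2$ triangles. Two difficulties stand in the way. First, repairing one triangle can break others, and exact feasibility requires following this chain to its end. Second, one update can change the optimal error by a large factor, or reduce it to zero, so updates cannot simply be postponed.

In this paper we reach the target up to a factor $N^{o(1)}$. Our method, MetricTracking, has two stages. The first keeps a matrix close to the optimal metric using only $O(\varepsilon^{-2}+\log\log N)$ rounds of triangle fixing. With so few rounds, an update cannot spread far. The second turns this almost metric matrix into an exact metric. It keeps one repair for each scale of error and rebuilds each at a rate set by the violations at that scale.

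Throughout, the objective is the unweighted Frobenius distance and the number of points is fixed. Our contributions are as follows:

1. **Dynamic metric nearness.** For fixed $\varepsilon>0$ and polynomially bounded non-negative integer data $D$, we maintain a metric $X$ with $\|X-X^*\|_F\le\varepsilon\|D-X^*\|_F$, where $X^*$ is the current optimum. An update costs $N^{1+o(1)}$ expected amortized time and an amortized $N^{o(1)}$ changes to $X$ (Theorem 8). To our knowledge, no dynamic algorithm with an approximation guarantee was known.

2. **Optimal update time.** Under the Online Matrix-Vector conjecture, no algorithm with approximation factor below $\sqrt3$ supports both updates and lookups in time $O(N^{1-\delta})$ for a constant $\delta>0$ (Theorem 9).

3. **The cost of accuracy.** Unconditionally, for small $\varepsilon$ and large $N$, the guarantee in item 1 can force $2^{\Omega(1/\varepsilon)}$ output changes per update (Theorem 10).

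## 2. Preliminary

**Triangle Constraints**

Let $N\ge3$, and let $E$ be the set of unordered pairs of points. We identify a symmetric zero-diagonal matrix with a vector in $\mathbb R^E$. The Euclidean norm $\|\cdot\|$ is then the Frobenius norm divided by $\sqrt2$.

For distinct $i,j,k$, the *constraint* $\tau=(ij;k)$ has long side $ij$ and short sides $ik$ and $kj$. Put
$$a_\tau=\mathbf 1_{ij}-\mathbf 1_{ik}-\mathbf 1_{kj},\qquad v_\tau(Y)=\max\{0,\langle a_\tau,Y\rangle\}.$$
We call $v_\tau(Y)$ the *violation* of $\tau$, and write $|a_\tau|$ for the entrywise absolute value. If $Y\ge0$, at most one of the three constraints on a triangle is violated. We then also speak of the violation of that triangle.

**Metric Nearness Problem**

The cone $M_N$ of metrics consists of the matrices with no violated constraint. They are non-negative, and zero distances are allowed. Write $\operatorname{dist}(Y)=\min_{M\in M_N}\|Y-M\|$. For the input $D$, let $X^*$ be the nearest metric and let $\mathrm{OPT}=\|D-X^*\|$. By convexity,
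$$\langle D-X^*,M-X^*\rangle\le0\qquad\text{for all }M\in M_N.\tag{1}$$
Capping the entries of a metric at $U\ge0$ gives a metric. Hence the nearest metric to a matrix in $[0,U]^E$ also lies in $[0,U]^E$.

In the **dynamic problem**, $D$ starts at zero. An update sets one pair to any integer in $[0,U]$, where $U=N^c$ for a fixed positive integer $c$. Any other starting matrix can be loaded by $|E|$ updates. We work on a word RAM with $\Theta(\log N)$-bit words.

**Maximal Packings**

A *packing* is a set of constraints no two of which share a pair. Fix an interval of positive numbers, and call a constraint eligible if its violation lies in that interval.

An inclusion-maximal packing of eligible constraints is easy to maintain. When $Y_e$ changes, remove the member containing $e$, if there is one. Then scan the constraints through $e$ and through the other two pairs of the removed member. Add each eligible constraint whose pairs are all uncovered. No other constraint can have become addable, so maximality is restored. This takes $O(N)$ operations, with at most one removal and three additions.

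## 3. Methods

### 3.1. Triangle Error Bound

We first bound the distance to $M_N$ by local violations, with a constant independent of $N$. This independence is what keeps the number of rounds small. Longer proofs are in the **Appendix**.

**Theorem 1:** Let $Z\ge0$ and $y_\tau=v_\tau(Z)$. Then
$$\Big\|\sum_\tau y_\tau|a_\tau|\Big\|^2\le3\,\Big\|\sum_\tau y_\tau a_\tau\Big\|^2 .$$

Thus the corrections requested by different triangles cannot mostly cancel. Appendix A reduces this to an inequality on four points.

**Theorem 2:** Let $Y,s\in\mathbb R^E_{\ge0}$ satisfy $v_\tau(Y)\le\sum_{e\in\tau}s_e$ for every $\tau$. Then $\operatorname{dist}(Y)\le\sqrt3\,\|s\|$.

**Proof:** For $\mu>0$, let $Z$ be the unique minimizer of $\|Z-Y\|^2+\mu\sum_\tau v_\tau(Z)^2$. Replacing negative entries by zero increases neither term, so $Z\ge0$. With $y_\tau=\mu v_\tau(Z)$, stationarity gives $g:=Y-Z=\sum_\tau y_\tau a_\tau$. Since $\langle g,Z\rangle\ge0$, Theorem 1 gives
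$$\|g\|^2\le\langle g,Y\rangle\le\sum_\tau y_\tau v_\tau(Y)\le\Big\langle\sum_\tau y_\tau|a_\tau|,\,s\Big\rangle\le\sqrt3\,\|g\|\,\|s\|.$$
So $\|Y-Z\|\le\sqrt3\|s\|$ for every $\mu$. Comparison with the zero matrix gives $\sum_\tau v_\tau(Z)^2\le\|Y\|^2/\mu$. Any limit point of $Z$ as $\mu\to\infty$ is therefore a metric within the required distance. ∎

### 3.2. Optimization Strategy: Packed Triangle Fixing

Let $Y\in[0,U]^E$ have entries in $\frac1Q\mathbb Z$. For each $\theta=2^h/Q$ with $0\le h\le\log_2(QU)$, let $P_\theta$ be any maximal packing of the constraints with $\theta\le v_\tau(Y)<2\theta$. One *round* computes
$$g=\sum_\theta\theta\sum_{\tau\in P_\theta}a_\tau,\qquad F(Y)=\operatorname{clip}_{[0,U]}\big(Y-g/12\big).$$
The output has entries in $\frac1{12Q}\mathbb Z$. The next two theorems hold for every choice of the packings, so the packings may depend on the history of updates.

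**Theorem 3:** For every metric $M\in[0,U]^E$,
$$\|F(Y)-M\|^2\le\|Y-M\|^2-\tfrac1{432}\operatorname{dist}(Y)^2.$$
In particular, $\operatorname{dist}(F(Y))^2\le\frac{431}{432}\operatorname{dist}(Y)^2$.

**Proof:** Put $\Phi=\sum_\theta\theta^2|P_\theta|$. Let $m_e$ be the largest $\theta$ for which $P_\theta$ covers $e$, or zero if there is none. Then $\|m\|^2\le3\Phi$. Each packing covers $e$ at most once, so $|g_e|\le2m_e$ and $\|g\|^2\le12\Phi$.

By maximality, Theorem 2 applies with $s=2m$ and gives $\operatorname{dist}(Y)^2\le36\Phi$. Also $\langle g,Y\rangle\ge\Phi$ and $\langle g,M\rangle\le0$. Hence
$$\|Y-g/12-M\|^2\le\|Y-M\|^2-\Phi/6+\Phi/12\le\|Y-M\|^2-\tfrac1{432}\operatorname{dist}(Y)^2.$$
Clipping does not increase the distance to $M$. For the last claim, take $M$ nearest to $Y$. ∎

Repeated rounds approach some metric, but not necessarily the nearest one. We therefore begin by averaging with the input, as in the HLWB iteration (Halpern, 1967; Li et al., 2023). Let $T_1=\lceil1732/\varepsilon^2\rceil$ and $T=T_1+T_2$, where $T_2$ is chosen later. Define $Y_0=D$ and
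$$Y_{t+1}=\begin{cases}\dfrac{D+(t+1)F(Y_t)}{t+2},&t<T_1,\\[2mm] F(Y_t),&T_1\le t<T.\end{cases}\tag{2}$$

**Theorem 4:** The last iterate satisfies
$$\|Y_T-X^*\|\le\tfrac\varepsilon2\,\mathrm{OPT},\qquad\operatorname{dist}(Y_T)\le\big(\tfrac{431}{432}\big)^{T_2/2}\,\tfrac\varepsilon2\,\mathrm{OPT}.$$

**Proof:** Put $A_t=(t+1)^2\|Y_t-X^*\|^2$ and $x_t=(t+1)\operatorname{dist}(Y_t)$. Applying (1) to the metric nearest to $F(Y_t)$ gives
$$\langle D-X^*,F(Y_t)-X^*\rangle\le\mathrm{OPT}\cdot\operatorname{dist}(F(Y_t))\le\mathrm{OPT}\cdot\operatorname{dist}(Y_t).$$
For $t<T_1$, expand $A_{t+1}=\|(D-X^*)+(t+1)(F(Y_t)-X^*)\|^2$ and use Theorem 3:
$$A_{t+1}\le\mathrm{OPT}^2+2\,\mathrm{OPT}\,x_t+A_t-x_t^2/432\le A_t+433\,\mathrm{OPT}^2.$$
Since $A_0=\mathrm{OPT}^2$, we obtain
$$\|Y_{T_1}-X^*\|^2\le\frac{433}{T_1+1}\mathrm{OPT}^2\le\frac{\varepsilon^2}4\mathrm{OPT}^2.$$
Both claims follow by applying Theorem 3 to the remaining rounds. ∎

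### 3.3. Tropical Clipping for Exact Repair

The matrix $Y_T$ need not be a metric. Driving its violations down to a negligible size by Theorem 3 would take order $\log N$ rounds, which is too many to keep updates local. We finish with a different operation.

For $Z\ge0$ and a point $p$, write $f_i=Z_{pi}$. The *pivot at $p$* (Cohen-Addad et al., 2022) keeps row $p$ and sets
$$Z'_{ij}=\min\big\{\max\{Z_{ij},|f_i-f_j|\},\ f_i+f_j\big\}\qquad(i,j\ne p).$$
The upper limit is the rank-one tropical product $f\odot_{\max}f^T$. The pair $ij$ moves by exactly the violation of the triangle $ijp$. The next theorem is a quantitative form of Lemmas 2.2 and 2.3 of that paper.

**Theorem 5:** After a pivot at $p$, all constraints containing $p$ hold. Every constraint $\tau$ satisfies
$$v_\tau(Z')\le\max\Big\{0,\ v_\tau(Z)-\sum_{e\in\tau}|Z'_e-Z_e|\Big\}.$$

**Proof:** The first claim is immediate. Let $\tau=(ij;k)$ avoid $p$. If a short side, say $ik$, decreased, then
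$$Z'_{ik}+Z'_{kj}\ge f_i+f_k+|f_j-f_k|\ge f_i+f_j\ge Z'_{ij}.$$
If the long side increased, then
$$Z'_{ij}=|f_i-f_j|\le|f_i-f_k|+|f_k-f_j|\le Z'_{ik}+Z'_{kj}.$$
In both cases $\tau$ holds. Otherwise every move lowers $\langle a_\tau,Z\rangle$ by its size. ∎

Put $\lambda=\lceil\log_2N\rceil$ and $\kappa=72\lambda$. The next theorem takes a metric that is close to $Y$ outside an exceptional set. It relaxes the tolerance by a factor $\kappa$. In exchange, the new exceptional set is bounded in terms of the violations of $Y$ alone.

**Theorem 6:** Let $Y$ and a metric $X$ have integer entries in $[0,V]$. Let $\sigma>0$, and suppose $|X_e-Y_e|\le\sigma$ outside a given set $S\subseteq E$. Let $\nu$ be the size of a given maximal packing of the constraints with $v_\tau(Y)>\sigma$. In $O((|S|+1)N)$ expected operations, one can find a metric $X'$ with integer entries in $[0,V]$ and sets $R,S'\subseteq E$ such that:

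- $X'=X$ outside $R$, and $|R|\le\kappa|S|$;
- $|X'_e-Y_e|\le\kappa\sigma$ outside $S'$, and $|S'|\le\kappa\nu$.

The proof is in Appendix B. We stack this operation over geometrically increasing tolerances. For $V\ge N$, let $L$ be the least positive integer for which $\sigma_0=V\kappa^{-L}$ satisfies
$$6L\kappa^4N^2\sigma_0^2<1.\tag{3}$$
Then $L=O(\log V)$. Put $\sigma_\ell=\kappa^\ell\sigma_0$. For each $\ell$, maintain a maximal packing of the constraints with $v_\tau(Y)>\sigma_\ell$, and let $\nu_\ell$ be its current size.

Level $\ell$ stores a metric $X^\ell$, an exceptional set $S_\ell$ and a budget $b_\ell$. Level $0$ is fixed, with $X^0=0$, $S_0=E$ and $b_0=N^2$. Each level $1\le\ell\le L$ also stores a set $R_\ell$ and a counter $u_\ell$. Initially $Y=0$, and these levels have $X^\ell=0$, $S_\ell=R_\ell=\emptyset$, $u_\ell=0$ and $b_\ell=N^2\kappa^{-2\ell}$.

---

**Algorithm 1** Exact Repair

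**Input:** a new value of one entry $Y_e$

1. Update the packings. For every $\ell\ge1$, add $e$ to $S_\ell$ and increase $u_\ell$ by one.
2. Find the least $\ell\ge1$ with $u_\ell>b_\ell/2$. If there is none, stop.
3. For $j=\ell,\dots,L$, rebuild level $j$:
   - Apply Theorem 6 to $X^{j-1},S_{j-1},\sigma_{j-1}$ to obtain $X^j,R_j,S_j$.
   - Set $b_j=\max\{\nu_{j-1},\,b_{j-1}/\kappa^2\}$ and $u_j=0$.

**Output:** $X^L$

---

The two terms of the budget have separate roles. The first lets a level wait while most of the violations that justify its error are still present. The second ensures that it waits long enough to pay for its next rebuild.

**Theorem 7:** Let $Y$ start at zero and receive single-entry updates with integer values in $[0,V]$, where $V\ge N$. Algorithm 1 maintains an explicit metric $X^L$ with
$$\|X^L-Y\|\le\Gamma\operatorname{dist}(Y),\qquad\Gamma=6\kappa^3\sqrt L=O(\log^{7/2}V).$$
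An update takes $N(\log V)^{O(1)}$ expected amortized time and changes an amortized $(\log V)^{O(1)}$ entries of $X^L$.

The proof is in Appendix C.

### 3.4. Method Analysis

MetricTracking stores all the iterates (2) with their packings, and passes the last iterate to Algorithm 1. Each round multiplies the common denominator by $12$, and each averaging step multiplies it by $t+2$. Thus $QY_T$ is integral for $Q=12^T(T_1+1)!$. All iterates start at zero, with empty packings.

---

**Algorithm 2** Update Procedure for MetricTracking

**Input:** a new value of one entry $D_e$

1. Write the new value into $Y_0$.
2. For $t=0,\dots,T-1$:
   - Pass the changed entries of $Y_t$, one at a time, to the packings of round $t$.
   - Recompute $Y_{t+1}$ on $e$, on those entries, and on the pairs of all constraints that entered or left a packing.
3. Pass the changed entries of $QY_T$, one at a time, to Algorithm 1 with $V=QU$.

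**Output:** $X=X^L/Q$

---

**Theorem 8: Dynamic Metric Nearness Theorem**

Fix $\varepsilon\in(0,1]$ and a positive integer $c$. Let $D$ start at zero and receive single-entry updates with integer values in $[0,N^c]$. For a suitable $T_2=O(\log\log N)$, MetricTracking holds after every update an explicit metric $X$ with
$$\|X-X^*\|_F\le\varepsilon\|D-X^*\|_F.\tag{4}$$
In particular, $\|X-D\|_F\le(1+\varepsilon)\min_{M\in M_N}\|M-D\|_F$. With
$$\rho=(\log N)^{O(\varepsilon^{-2}+\log\log N)}=N^{o(1)},$$
any $m$ updates take expected time at most $mN\rho$ and make at most $m\rho$ changes to entries of $X$. A lookup takes $O(1)$ time. Space and initialization time are $N^2(\log N)^{O(1)}$. Only the running time bound involves chance, and all bounds hold when updates depend on earlier outputs.

**Proof:** We have $\log V=O(\log N+T_2)$, and $\Gamma$ is polynomial in $\log V$. Hence some $T_2=O(\log\log N)$ satisfies $\Gamma(431/432)^{T_2/2}\le1$. After each update all packings are maximal, so the stored iterates satisfy (2). Theorems 4 and 7 give
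$$\|X-X^*\|\le\Gamma\operatorname{dist}(Y_T)+\|Y_T-X^*\|\le\varepsilon\,\mathrm{OPT}.$$

Each round has at most $H=1+\log_2V=O(\log N)$ packings. One changed entry of $Y_t$ costs $O(NH)$ operations. It adds or removes at most four members of each packing, and so alters $g$ on at most $12H$ pairs. Thus $n$ changed entries of $Y_t$ produce at most $(12H+1)n+1$ changed entries of $Y_{t+1}$. By induction, one update of $D$ changes at most $(14H)^t$ entries of $Y_t$.

Algorithm 1 therefore receives at most $(14H)^T$ updates per update of $D$. Since $T=O(\varepsilon^{-2}+\log\log N)$, Theorem 7 gives the stated bounds. Each call of Theorem 6 uses fresh random bits and checks its own output. Its guarantees consequently hold conditionally on any history.

All numbers have $O(\log N)$ bits, and the structure consists of $O(TH+L)$ arrays and lists of size $O(N^2)$. ∎

Replacing all distances from one point takes $N-1$ updates, and hence $N^{2+o(1)}$ expected amortized time.

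## 4. Lower Bounds

### 4.1. Update Time

The Online Matrix-Vector (OMv) conjecture concerns multiplying an $n\times n$ Boolean matrix $B$ by $n$ vectors that arrive one at a time. It states that for no $\delta>0$ can this be done in time $O(n^{3-\delta})$ with error probability at most $1/3$. Henzinger et al. (2015) showed that it implies the same bound for computing the Boolean products $u^TBw$ for $n$ online pairs $(u,w)$.

**Theorem 9:** Assume the OMv conjecture, and let $\alpha<\sqrt3$ and $\delta>0$. No data structure maintains a metric $X$ with $\|X-D\|\le\alpha\,\mathrm{OPT}$ using $O(N^{3-\delta})$ initialization time and $O(N^{1-\delta})$ expected amortized time per update and per lookup. This holds for entries in $\{0,1,2,3\}$, even if $X$ is stored implicitly.

**Proof:** Take a point for each row $i$ of $B$, a point for each column $j$, and one more point $p$. Set
$$D_{ij}=2+B_{ij},\qquad D_{pi}=2-u_i,\qquad D_{pj}=2-w_j,$$
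and set all other distances to $2$. The violated constraints are exactly the $(ij;p)$ with $u_i=B_{ij}=w_j=1$. Let $k$ be their number. If $k=0$, then $X=D$.

Suppose $k>0$. A metric that agrees with $D$ on row $p$ has squared distance at least $k$ from $D$. On the other hand, lower the long side of each violated constraint to $8/3$ and raise its short sides to $4/3$. The result is a metric, so $\mathrm{OPT}^2\le k/3$. Hence $X$ differs from $D$ on row $p$.

Thus $2n$ updates and $2n$ lookups determine $u^TBw$. Loading $B$ and answering $n$ pairs takes $O(n^2)$ operations, in expected time $O(n^{3-\delta})$. Stopping at three times this bound contradicts the conjecture. ∎

### 4.2. Effect of the Accuracy Parameter

The bound $\rho$ in Theorem 8 is exponential in $\varepsilon^{-2}$. Some exponential dependence is necessary for the number of output changes.

**Theorem 10:** Let $0<\varepsilon\le1/12$, $K=\lfloor1/(12\varepsilon)\rfloor$ and $N\ge48\cdot4^K$. There are two inputs with integer entries in $[0,N]$ that differ in one pair, such that any two outputs satisfying (4) for them differ in at least $2^{K-1}$ pairs.

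Alternating between the two inputs forces this many changes at every update. The proof is in Appendix D.

## 5. Related work

Brickell et al. (2008) developed triangle fixing for the Metric Nearness Problem. Later solvers use active sets (Sonthalia & Gilbert, 2022), HLWB projections (Li et al., 2023), or parallel projections onto non-conflicting constraints (Ruggles et al., 2020). Our first stage combines the last two ideas. Cao et al. (2025) proposed online updating through a tropical parametrization and evaluated it experimentally.

Even deciding whether a matrix is a metric is subcubic-equivalent to all-pairs shortest paths (Vassilevska Williams & Williams, 2018). That problem now has a truly subcubic algorithm (Alman & Vassilevska Williams, 2026), but any recomputation from scratch must still read $\Omega(N^2)$ entries. The decrease-only form of metric nearness is a shortest-path problem and can be maintained in $\tilde O(N^2)$ amortized time (Demetrescu & Italiano, 2004). It does not approximate the unrestricted optimum within a constant factor.

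A second line of work minimizes the number of changed entries (Gilbert & Jain, 2017; Fan et al., 2018). The pivot step, and the halving and charging arguments of Appendix B, are due to Cohen-Addad et al. (2022), who build on Ailon et al. (2008). We add control of the sizes of the moves, and a dynamic hierarchy that uses it. Fan (2026) proved that a matrix needing many edits contains proportionally many edge-disjoint violated triangles. Theorem 2 plays the corresponding role for least squares, as an error bound in the sense of Hoffman (1952).

Several of our dynamic tools come from other problems. Anand et al. (2012) keep a maximal matching in each weight class. Gupta and Peng (2013) rebuild after a number of updates proportional to the solution size. Nested rebuilding goes back to Bentley and Saxe (1980).

## 6. Conclusion

For the unweighted Frobenius objective, fixed accuracy and polynomially bounded non-negative integer data, a near-optimal exact metric can be maintained in $N^{1+o(1)}$ expected amortized time per update. Under the OMv conjecture, this exponent is optimal for factors below $\sqrt3$. The constants in our analysis are large, and we make no claim about practical speed. Worst-case update times, general weights, other norms and the right dependence on $\varepsilon$ remain open.

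# A. Proof of Theorem 1

Since $Z\ge0$, distinct violated constraints lie on distinct triangles and share at most one pair. Two that share a pair *agree* if it is long in both or short in both. Otherwise they *conflict*. Let $\Sigma_+$ and $\Sigma_-$ be the sums of $y_\tau y_{\tau'}$ over agreeing and conflicting sets $\{\tau,\tau'\}$, respectively. Then
$$\Big\|\sum y_\tau|a_\tau|\Big\|^2=3\sum y_\tau^2+2(\Sigma_++\Sigma_-),\qquad\Big\|\sum y_\tau a_\tau\Big\|^2=3\sum y_\tau^2+2(\Sigma_+-\Sigma_-).$$
It suffices to prove $\Sigma_-\le\Sigma_+/2$. Two triangles that share a pair span exactly four points, so we may prove this separately on each set of four points.

Suppose such a set contains a conflict. Choose a conflict $\tau_1,\tau_2$ whose violations $y_1,y_2$ have the largest sum $s=y_1+y_2$. Name the points so that $\tau_1=(ik;j)$ and $\tau_2=(il;k)$. Put $\tau_3=(jl;k)$ and $\tau_4=(il;j)$, with violations $y_3,y_4$. Then
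$$a_{\tau_1}+a_{\tau_2}=\mathbf 1_{il}-\mathbf 1_{ij}-\mathbf 1_{jk}-\mathbf 1_{kl}=a_{\tau_3}+a_{\tau_4}.$$
Hence at least one of $\tau_3,\tau_4$ is violated. Each of them, if violated, agrees with both $\tau_1$ and $\tau_2$.

**Case 1: both are violated.** Then $y_3+y_4=s$. So $\Sigma_+=s^2$ and $\Sigma_-=y_1y_2+y_3y_4\le s^2/2$.

**Case 2: exactly one is violated.** Call it $\tau$. Its violation is at least $s$. Let $z\ge0$ be the violation of the fourth triangle. If $z>0$, let $\tau'$ be its violated constraint. By the choice of $s$, $\tau'$ does not conflict with $\tau$. Any two triangles on four points share a pair, so $\tau'$ agrees with $\tau$. Thus $\Sigma_+\ge s^2+zs$, also when $z=0$.

By the choice of $s$ again, a conflict of $\tau'$ with $\tau_1$ forces $z\le y_2$, and a conflict with $\tau_2$ forces $z\le y_1$. If at most one of these conflicts occurs, then $\Sigma_-\le2y_1y_2\le s^2/2$. If both occur, then $z\le s/2$ and
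$$\Sigma_-\le s^2/4+zs\le(s^2+zs)/2.$$
In every case $\Sigma_-\le\Sigma_+/2$. ∎

# B. Proof of Theorem 6

Let $Z$ equal $Y$ on $S$ and $X$ elsewhere. Pivot at all points in a uniformly random order, and call the result $X'$. By Theorem 5 it is a metric. Pivots preserve integrality and the range $[0,V]$. Let $R$ consist of $S$ and all pairs that move. Let $S'$ consist of the pairs that make some move larger than $4\sigma$.

**Time.** Every triangle violated by $Z$ contains a pair of $S$, and no new violations appear. At pivot $p$ we therefore examine only the triangles that contain $p$ and a pair of $S$. A pair of $S$ gives one such triangle if it avoids $p$, and $N-2$ if it contains $p$. The whole run takes $O((|S|+1)N)$ operations and stores no list of triangles.

**Moves of one pair.** Fix a pair $e$, and let $n$ be the current number of violated triangles through it. This number never increases. The next pivot moves $e$ exactly when it is the third point of one of these triangles. None of those points has been a pivot yet. So, given the history and given that $e$ moves, the triangle is uniform among the $n$.

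By Theorem 5, only triangles through $e$ with strictly larger violation than the chosen one can remain violated. Hence, with probability at least $1/2$, at most $\lfloor n/2\rfloor$ remain. After $\lambda$ such halvings none remain.

The number of moves of $e$ is thus stochastically dominated by the number of fair coin tosses needed to see $\lambda$ heads. Its mean is at most $2\lambda$. By Hoeffding's inequality, it exceeds $8\lambda$ with probability at most $e^{-9\lambda/4}\le N^{-3}$.

**Charging.** A triangle $\Delta$ causes at most one move, when the first of its points becomes the pivot. Let $\pi_\Delta$ be the probability that it causes one. Given the history before that step, its three points are equally likely to be the pivot. So it moves each of its sides with probability $\pi_\Delta/3$, and
$$\sum_{\Delta\ni e}\pi_\Delta\le6\lambda\qquad\text{for every pair }e.$$
Summing over $e\in S$ bounds the expected number of moves by $6\lambda|S|$.

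A move larger than $4\sigma$ comes from a constraint whose violation in $Z$ exceeds $4\sigma$. Every entry of $Z-Y$ has absolute value at most $\sigma$, so its violation in $Y$ exceeds $\sigma$. It therefore contains one of the $3\nu$ pairs of the maximal packing. The expected number of such moves is at most $18\lambda\nu$.

**Conclusion.** By Markov's inequality and a union bound, the following hold together with probability at least $1-\frac14-\frac14-\frac1{2N}\ge\frac13$:

- there are at most $24\lambda|S|$ moves;
- at most $72\lambda\nu$ moves are larger than $4\sigma$;
- no pair moves more than $8\lambda$ times.

We check these conditions, and undo and repeat the run until they hold. Then $|R|\le\kappa|S|$ and $|S'|\le\kappa\nu$. Outside $S'$ we have $|X'_e-Y_e|\le\sigma+32\lambda\sigma\le\kappa\sigma$. ∎

# C. Proof of Theorem 7

**Invariants.** After every update, $u_\ell\le b_\ell/2$ for $\ell\ge1$, and the following hold.

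1. Each $X^\ell$ is a metric with integer entries in $[0,V]$, and $|X^\ell_e-Y_e|\le\sigma_\ell$ outside $S_\ell$.
2. $|S_\ell|\le2\kappa b_\ell$.
3. For $\ell\ge1$, $X^\ell=X^{\ell-1}$ outside $R_\ell$, and $|R_\ell|\le2\kappa^2b_{\ell-1}$.

They hold initially, and the first two always hold at level $0$. For $\ell\ge1$, the first follows from Theorem 6, because every updated pair is added to $S_\ell$. The second follows from $|S_\ell|\le\kappa b_\ell+u_\ell$. For the third, level $\ell-1$ satisfies the second invariant whenever level $\ell$ is rebuilt. Moreover, $X^{\ell-1}$ and $b_{\ell-1}$ never change unless level $\ell$ is rebuilt too.

**Budgets are bounded by the current distance.** Put
$$\beta=\max\{N^2\sigma_0^2,\ 6\kappa^2\operatorname{dist}(Y)^2\}.$$
We claim that $b_\ell\sigma_\ell^2\le\beta$ for all $\ell$. This is clear for $\ell=0$. If $b_\ell=b_{\ell-1}/\kappa^2$, it follows by induction on $\ell$.

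Otherwise $b_\ell$ is the size that the packing at threshold $\sigma_{\ell-1}$ had when level $\ell$ was built. Each later update touched at most one member of that packing. So at least $b_\ell/2$ of its members are still violated by more than $\sigma_{\ell-1}$. Every metric has squared distance at least $\sigma_{\ell-1}^2/3$ from $Y$ on the three pairs of each such member. These triples of pairs are disjoint, so $b_\ell\sigma_{\ell-1}^2\le6\operatorname{dist}(Y)^2$. This proves the claim.

**Error.** If $|X^L_e-Y_e|>\sigma_\ell$, then $e\in S_\ell\cup R_{\ell+1}\cup\dots\cup R_L$. The number of such pairs is at most
$$2\kappa b_\ell+2\kappa^2\sum_{j=\ell}^{L-1}b_j\le(2\kappa+4\kappa^2)\frac{\beta}{\sigma_\ell^2}\le\frac{5\kappa^2\beta}{\sigma_\ell^2}.$$
All errors are at most $\sigma_L=V$. Grouping them into $[0,\sigma_0]$ and the intervals $(\sigma_\ell,\sigma_{\ell+1}]$ gives
$$\|X^L-Y\|^2\le N^2\sigma_0^2+5L\kappa^4\beta\le6L\kappa^4\beta.$$
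If $\beta=N^2\sigma_0^2$, this is less than $1$ by (3), and integrality gives $X^L=Y$. Otherwise it equals $\Gamma^2\operatorname{dist}(Y)^2$.

**Cost.** Suppose step 2 selects level $\ell$, and let $u=u_\ell\ge1$. Just before rebuilding,
$$b_\ell<2u,\qquad b_{\ell-1}\le\kappa^2b_\ell<2\kappa^2u.$$
Consider a constraint that is now violated by more than $\sigma_{\ell-1}$. It contains either a pair updated since level $\ell$ was last built, or a pair of the maximal packing used at that time. There are at most $u+3b_\ell<7u$ such pairs. Hence $\nu_j<7u$ for all $j\ge\ell-1$, and all the new budgets are below $7u$.

Each of the at most $L$ calls in step 3 therefore has $|S|\le4\kappa^3u$. Together they take $O(L\kappa^3uN)$ expected operations and create sets $R_j$ of total size $O(L\kappa^4u)$. We charge this to the $u$ updates counted by $u_\ell$. That counter is then reset, so each update is charged at most once per level. Maintaining the packings adds $O(LN)$ operations per update.

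Finally, store $X^\ell$ only on $R_\ell$, so that any entry is found with $O(L)$ lookups. Keep a separate full array for $X^L$. After a rebuild, refresh this array on the old and new sets $R_j$ for $j\ge\ell$. Each such set is handled once when it is created and once when it is discarded. The amortized number of changed entries is $O(L^2\kappa^4)$, and the expected amortized time is $N(\log V)^{O(1)}$. ∎

# D. Proof of Theorem 10

**The graph.** Start from one *root* edge, of level $0$. For $j=0,\dots,K-1$ and each edge of level $j$, add two new points and join each to both ends of that edge. The new triangles have level $j$, and the new edges have level $j+1$. There are $4^j$ edges of level $j$, and the graph has no other triangles. Add isolated points to reach $N$ points.

Mark the edges long or short, level by level, so that every triangle has exactly one long edge. Each triangle then gives one *designated* constraint, whose long side is that edge. Let $\chi_e=1$ on long edges and $\chi_e=-1$ on short edges.

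Put $\Lambda=8K2^K$. Let $M$ equal $4\Lambda$ on long edges, $2\Lambda$ on short edges and $3\Lambda$ on all other pairs. The designated constraints are tight at $M$, and all others have slack at least $\Lambda$.

**The two optima.** Put $\omega_j=(-1)^{j-1}2^{K-j+1}$. Let $w_e=\chi_e\omega_j$ on edges of level $j$, and $w_e=0$ on other pairs. A designated constraint of level $j$ has $\langle a_\tau,w\rangle=\omega_j+2\omega_{j+1}=0$. Also $3|w_e|\le\Lambda$ for all $e$. So $X^\pm=M\mp w$ are metrics at which every designated constraint is tight.

**The two inputs.** Put $z_j=(-1)^j(K-j)2^{K-j}$, and define
$$D^\pm=X^\pm+\sum_{j=0}^{K-1}\ \sum_{\tau\text{ designated, level }j}\big(|z_j|\pm z_j\big)\,a_\tau.$$
The coefficients are non-negative and the constraints are tight, so $X^\pm$ is the nearest metric to $D^\pm$.

For $1\le j\le K$ we have $z_{j-1}+2z_j=\omega_j$. Hence $D^+$ and $D^-$ agree except at the root. On an edge of level $j$, $|D^\pm_e-X^\pm_e|\le8K2^{K-j}$. It follows that the entries of $D^\pm$ are integers in $[0,6\Lambda]\subseteq[0,N]$, and that
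$$\|D^\pm-X^\pm\|^2\le64(K+1)K^24^K\le128K^34^K.$$

**Comparison.** Suppose outputs satisfying (4) for $D^+$ and $D^-$ differ in fewer than $2^{K-1}$ pairs. Then they agree on at least half the edges of every level $j\ge K/2$. Each level contributes $16\cdot4^K$ to $\|X^+-X^-\|^2$, spread evenly over its edges. Restricting to the pairs where the outputs agree, the triangle inequality for the norm gives
$$2\sqrt K\,2^K\le2\varepsilon\sqrt{128}\,K^{3/2}2^K.$$
Thus $\varepsilon\ge1/(\sqrt{128}\,K)>1/(12K)$, contradicting the choice of $K$. ∎
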